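# The Symmetric Gaussian Causal Cognitive Interference Channel in Weak Interference: A Vanishing Gap in Four High-SNR Regimes and a 1.35-Bit Limit for the Known Outer Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the 5-bit gap result of Cardone, Tuninetti and Knopp for the symmetric Gaussian causal cognitive interference channel can be sharpened. The noises are independent. The direct, interfering and cooperation links have strengths $S$, $S^\alpha$ and $S^\beta$, with $0<\alpha<1$ and $\beta>0$. We let $S\to\infty$ with $(\alpha,\beta)$ fixed off six transition lines.

We derive a new outer bound from the concavity of entropy power. Outside the wedge $2\alpha-1<\beta<\alpha$, it gives the whole capacity region to within a gap that tends to zero. Inside the wedge the gap is at most $0.695+o(1)$ bits.

For $\max\{\alpha,1-\alpha\}<\beta<1$, the earlier bounds on $R_p+R_c$ and $R_p+2R_c$, in their tightest form, are each loose by exactly 2 bits in the limit. The gap between that outer region and capacity tends to $1.3518\ldots$ bits per user, so no coding scheme can turn it into a one-bit result. In the part of the wedge with $\beta<1-\alpha$, the earlier bound on $2R_p+R_c$ is asymptotically loose by between 3 and 3.93 bits. Its exact looseness there remains open.

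## I. Introduction

In the Gaussian Causal Cognitive Interference Channel (GCCIC), a primary source PTx and a cognitive source CTx send independent messages to their receivers PRx and CRx. The CTx hears the PTx through a noisy link while it transmits.

Cardone, Tuninetti and Knopp [1] found outer bounds on $2R_p+R_c$ and $R_p+2R_c$ for this channel. With them they approximated the capacity region of the symmetric channel to within 5 bits. One bit suffices when the cooperation link is absent [5], and also when the CTx knows the primary message in advance [6]. We determine how much of the 5-bit gap better codes can remove, and how much requires a different converse.

### A. Related past work

*1) Source cooperation.* The gaps in [1], [2] for weak interference are 5, 2 and 1 bits, depending on the cooperation link. The converses there follow Prabhakaran and Viswanath [3] in revealing the overheard signal to the receivers, a step we also use. The components of our main scheme are known. They are rate splitting [17], cooperative common messages [4], and cooperative private messages nulled at the unintended receiver [3].

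*2) Non-cooperative interference channel.* The symmetric-rate bound of [5] is asymptotically tight for $\alpha<2/3$, $\alpha\ne1/2$. Costa proved the concavity of entropy power [9] and applied it to corner points [10]; see also [11], [12]. Its tangent-line form is discussed by Courtade [14] and is related to the single-crossing property of [13]. At finite SNR, Gaussian Han–Kobayashi coding was recently reported not to be exactly optimal [16].

*3) Non-causal cognition.* When the CTx knows the primary message in advance, the capacity region in weak interference is known exactly [7], [8].

### B. Contributions

All results concern the symmetric channel with independent noises. Items 2–4 assume weak interference and $S\to\infty$ at the regular exponents defined in Section II.

1. We prove an outer bound that holds at every SNR (Theorem 1). Its main step links the entropy at the CRx, where the two inputs are dependent, to the information carried by the primary input alone.
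2. We match this bound to within $o(1)$ in four of five regimes, and to within $0.695+o(1)$ bits in the fifth (Theorem 2).
3. We compute how loose the bounds of [1] are (Theorem 3). We also show that for $\beta>1$ the non-causal capacity region is achievable to within $o(1)$.
4. For $2\alpha-1<\beta<\min\{\alpha,1-\alpha\}$, we show that neither the inner nor the outer region of Theorem 2 is asymptotically tight (Theorem 4).

### C. Paper organization

Section II gives the model and Section III the outer bounds. Section IV states and proves the gap results, and Section V concludes. The two halves of Theorem 4 are proved in the Appendices.

### D. Notation

Logarithms are in base 2, $\bar u=1-u$, and $\varphi=(1+\sqrt5)/2$. For complex vectors of length $N$ we write $\mathsf h(\cdot)=h(\cdot)/N-\log\pi e$, and $\mathsf i(\cdot\,;\cdot)$ denotes mutual information divided by $N$. The vectors $Z,Z',Z''$ are fresh standard complex Gaussian noises. Numbered items of [1] refer to its arXiv version.

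## II. System Model

The channel is

$$
\begin{aligned}
Y_p&=\sqrt S X_p+\sqrt I e^{\mathrm j\theta_c}X_c+Z_p,\\
Y_c&=\sqrt I e^{\mathrm j\theta_p}X_p+\sqrt S X_c+Z_c,\\
Y_f&=\sqrt C X_p+Z_f .
\end{aligned}
$$

The noises are independent $\mathcal{CN}(0,1)$, as in [1, Sec. IV]. The phases are arbitrary, and each input has average power at most one. The messages $W_p,W_c$ are independent and uniform. The codeword $X_p$ is a function of $W_p$, and $X_{c,i}$ is a function of $(W_c,Y_f^{i-1})$. The capacity region is denoted by $\mathcal C$.

**Definition 1.** A set $\mathcal A\subset\mathbb R^2$ is a *$\delta$-outer bound* if $(R_p-\delta,R_c-\delta)\in\mathcal A$ for all $(R_p,R_c)\in\mathcal C$. We write $\mathrm{GAP}(\mathcal A)$ for the least $\delta\ge0$ such that $([R_p-\delta]^+,[R_c-\delta]^+)\in\mathcal C$ for all $(R_p,R_c)\in\mathcal A$.

Put $I=S^\alpha$, $C=S^\beta$ and $L=\log S$.

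**Definition 2.** The pair $(\alpha,\beta)$ is *regular* if $0<\alpha<1$, $\beta>0$, $\alpha\notin\{1/2,2/3\}$ and $\beta\notin\{2\alpha-1,\alpha,1-\alpha,1\}$.

Regular pairs fall into five regimes.

| Regime | Range | Gap in [1] |
|---|---|---|
| 1 | $\beta<2\alpha-1$ | 3 |
| 2 | $2\alpha-1<\beta<\alpha$ | 5 |
| 3 | $\alpha<\beta<1-\alpha$ | 5 |
| 4 | $\max\{\alpha,1-\alpha\}<\beta<1$ | 5 |
| 5 | $\beta>1$ | 2 or 1 |

Throughout, $o(1)$ refers to $S\to\infty$ at a fixed regular pair.

## III. Outer Bounds on the Capacity Region

### A. Known outer bounds

Let $\mathcal O$ be the single-letter outer region of [1, Sec. III], and let $\mathcal O'\supset\mathcal O$ be its closed-form relaxation in [1, Lemma 2].

The constraints of $\mathcal O$ are evaluated in [1, App. D] as functions of the input correlation $\rho$. They increase with $1-|\rho|^2$, apart from cross terms of order $\sqrt{SI}=o(S)$. Thus $\rho=0$ is optimal up to $o(1)$. Keeping the dominant monomial in each logarithm shows that $\mathcal O$ equals $L\mathcal D$ up to $o(1)$ in each constraint, where $\mathcal D$ is the polygon

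$$
\begin{gathered}
0\le d_p,d_c\le1,\qquad d_p+d_c\le\min\{2-\alpha,\ e_p+e_c\},\\
2d_p+d_c\le2-\alpha+e_c,\qquad d_p+2d_c\le2-\alpha+e_p.
\end{gathered}
$$

Here $e_p=\max\{\alpha,\beta,1-\alpha\}$ and $e_c=\max\{\alpha,1-[\alpha-\beta]^+\}$. In Regime 4, the only asymptotic effect of passing to $\mathcal O'$ is to raise the bound on $R_p+2R_c$ by one bit.

### B. Novel outer bounds

Costa's theorem [9] states that $t\mapsto2^{\mathsf h(X+\sqrt tZ)}$ is concave on $(0,\infty)$ for every random vector $X$ with finite second moment. We use it in the following form.

**Lemma 1.** *Let $U$ be finite-valued and $m(\gamma)=\mathsf i(X;\sqrt\gamma X+Z\mid U)$. There is $\lambda\in(0,1]$ such that $m(1)\ge-\log\lambda$ and*

$$m(\gamma)\le m(1)+\log(\lambda+\bar\lambda\gamma)\qquad\text{for all }\gamma>0.$$

*Proof.* Suppose first that $U$ is constant. The function $P(t)=t\,2^{m(1/t)}=2^{\mathsf h(X+\sqrt tZ)}$ is concave and at least $t$. A supporting line at $t=1$ gives

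$$t\le P(t)\le P(1)(\bar\lambda+\lambda t).$$

Letting $t\to0$ gives $\lambda\le1$, and letting $t\to\infty$ gives $P(1)\lambda\ge1$. Now set $t=1/\gamma$. For general $U$, average $\lambda$ over the values of $U$ and apply Jensen's inequality to both claims. ∎

Fix a code of length $N$. By Fano's inequality it suffices to bound $R_p=\mathsf i(W_p;Y_p)$ and $R_c=\mathsf i(W_c;Y_c)$. Define

$$
\begin{gathered}
f(\gamma)=\mathsf i(X_p;\sqrt\gamma X_p+Z),\qquad g(\gamma)=\mathsf i(X_c;\sqrt\gamma X_c+Z\mid W_p),\\
T=\mathsf h(Y_p|W_p)=g(I),\qquad K=\mathsf h(Y_c|W_c),\qquad F=f(C).
\end{gathered}
$$

Both $f$ and $g$ are nondecreasing and at most $\log(1+\gamma)$. Two observations of $X_p$ in independent noises are equivalent to one observation at the sum of their SNRs.

**Theorem 1.** *For all $S,I,C>0$ and every code, there are $u,v,w\in(0,1]$ with $K\ge-\log u$ and $T\ge-\log v$ such that the following hold for all $\gamma,s,t>0$ with $s+t\ge1$ and all $\tau\ge1$:*

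$$g(\gamma I)\le T+\log(v+\bar v\gamma),\qquad f(\gamma C)\le F+\log(w+\bar w\gamma),\tag{1}$$

$$f(C+\gamma I)\le K+\log(u+\bar u\gamma)+\log\Big(1+\frac{C}{\gamma I}\Big),\tag{2}$$

$$R_p\le f(C+S/\tau)+\log(\bar v+v\tau),\qquad R_c\le g(S/\tau)+\log(\bar u+u\tau),\tag{3}$$

$$\max\{R_p+T,\ R_c+K\}\le\log\big(1+(\sqrt S+\sqrt I)^2\big),\tag{4}$$

$$R_p+T\le f(S/s)+\log(s+t)+\log(1+I/t),\tag{5}$$

$$R_c+K\le g(S/s)+\log(s+t)+\log(1+C+I/t).\tag{6}$$

*Proof.* Let $B=Y_c-Z_c$ and $k(\gamma)=\mathsf i(B;\sqrt\gamma B+Z\mid W_c)$. The noise $Z_c$ is independent of $(B,W_c)$, so $k(1)=K$. Apply Lemma 1 to $B$ given $W_c$, to $\sqrt IX_c$ given $W_p$, and to $\sqrt CX_p$. This yields $u$, $v$ and $w$ respectively, the lower bounds on $K$ and $T$, the bounds (1), and

$$k(\gamma)\le K+\log(u+\bar u\gamma).\tag{7}$$

*Bound (2).* Put $Y=\sqrt\gamma B+Z$ and $Y'=Y-\sqrt{\gamma S}X_c=\sqrt{\gamma I}e^{\mathrm j\theta_p}X_p+Z$. The pair $(Y',Y_f)$ is independent of $W_c$, and $(W_c,Y_f^{i-1})$ determines $X_{c,i}$. Hence

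$$
\begin{aligned}
h(Y',Y_f)&=h(Y,Y_f|W_c)=h(Y|W_c)+\sum_i h(Y_{f,i}|Y_f^{i-1},Y,W_c)\\
&\le h(Y|W_c)+\sum_i h(Y_{f,i}|Y'_i).
\end{aligned}
$$

Cancelling $X_{p,i}$ between $Y_{f,i}$ and $Y'_i$ leaves Gaussian noise of variance $1+C/(\gamma I)$. Therefore $f(C+\gamma I)\le k(\gamma)+\log(1+C/(\gamma I))$, and (7) gives (2).

*Bounds (3).* Let $\tilde Y_p=Y_p+\sqrt{\tau-1}Z$. Then $\mathsf h(Y_p)\le\mathsf h(\tilde Y_p)$, and by (1),

$$\mathsf h(\tilde Y_p|W_p)=\log\tau+g(I/\tau)\le T+\log(\bar v+v\tau).$$

So $R_p\le\mathsf i(W_p;\tilde Y_p)+\log(\bar v+v\tau)$. Moreover,

$$\mathsf i(W_p;\tilde Y_p)\le\mathsf i(W_p;\tilde Y_p,Y_f,W_c)=f(C+S/\tau).$$

The same steps with (7) give $R_c\le\mathsf i(W_c;\tilde Y_c)+\log(\bar u+u\tau)$. Here $\mathsf i(W_c;\tilde Y_c)\le\mathsf i(W_c;\tilde Y_c|W_p)\le g(S/\tau)$.

*Bounds (4)–(6).* We have $R_p+T=\mathsf h(Y_p)$ and $R_c+K=\mathsf h(Y_c)$, so (4) is the maximum-entropy bound. Let

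$$V_1=\sqrt SX_c+\sqrt sZ',\qquad V_2=\sqrt Ie^{\mathrm j\theta_p}X_p+\sqrt tZ'',\qquad\Phi=\mathsf i(W_p;V_1,V_2).$$

The sum $V_1+V_2$ is distributed as a noisier version of $Y_c$. Thus

$$\mathsf h(Y_c)\le\log(s+t)+\mathsf i(X_p,X_c;V_1,V_2)=\log(s+t)+\Phi+g(S/s).\tag{8}$$

Since $V_1$ is a function of $(Y_f,W_c,Z')$, we have $\Phi\le\mathsf i(W_p;Y_f,V_2)=f(C+I/t)$. This proves (6).

For (5), split $Y_p$ in the same way, giving noise variance $s$ to $\sqrt SX_p$ and $t$ to the interference. The joint mutual information is at most the sum of the two separate ones, which is at most $f(S/s)+\log(1+I/t)$. ∎

## IV. The Capacity Region at High SNR

For $(u,v,w)\in(0,1)^3$, let $w^*=\bar w$ in Regime 4 and $w^*=1$ otherwise. Put

$$M=L+\log(vw^*),\qquad A_p=(1-\alpha)L+\log(\bar uvw^*),\qquad A_c=(1-\alpha)L+\log(u\bar v),$$

except that $A_p=\infty$ in Regime 5. Define $B_p$ and $B_c$ as follows.

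| Regime | $B_p$ | $B_c$ |
|---|---|---|
| 1 | $\alpha L+\log u$ | $\alpha L+\log v$ |
| 2, $\alpha>1/2$ | $\alpha L+\log u$ | $(1-\alpha+\beta)L+\log\bar v$ |
| 2, $\alpha<1/2$ | $(1-\alpha)L+\log\bar u$ | $(1-\alpha+\beta)L+\log\bar v$ |
| 3 | $(1-\alpha)L+\log\bar u$ | $\infty$ |
| 4 | $\beta L+\log(\bar uw)$ | $\infty$ |
| 5 | $\infty$ | $\infty$ |

Let $\mathcal R$ be the union over $(u,v,w)$ of the sets

$$
\begin{gathered}
R_p\le M,\qquad R_c\le L+\log u,\\
R_p+R_c\le\min\{L+A_p,\ L+A_c,\ B_p+B_c\},\\
2R_p+R_c\le L+A_p+B_c,\qquad R_p+2R_c\le L+A_c+B_p .
\end{gathered}\tag{9}
$$

In Regime 2, let $\omega=\bar w$ if $\beta<1-\alpha$, and $\omega=1$ otherwise. Define $\mathcal R^-$ from (9) by adding $\log\bar w$ to $M$, adding $\log w$ to $B_c$, and adding a further $\log\omega$ to the bound on $2R_p+R_c$.

**Theorem 2.** *Let $(\alpha,\beta)$ be regular. Then $\mathcal R$ is an $o(1)$-outer bound. In Regimes 1, 3, 4 and 5, $\mathrm{GAP}(\mathcal R)=o(1)$. In Regime 2, $\mathrm{GAP}(\mathcal R^-)=o(1)$ and $\mathrm{GAP}(\mathcal R)\le\log\varphi+o(1)$, where $\log\varphi<0.695$.*

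To measure the looseness of $\mathcal O$ in a given direction, set

$$\sigma_{\mu,\nu}=L\max_{\mathcal D}(\mu d_p+\nu d_c)-\max_{\mathcal C}(\mu R_p+\nu R_c).$$

**Theorem 3.** *Let $(\alpha,\beta)$ be regular.*

*(a) The limits of $\sigma_{\mu,\nu}$, in bits, are given in the table below. A dash marks a redundant constraint of $\mathcal D$, and a star refers to Theorem 4.*

| Regime | Dominant vertices of $\mathcal D$ | $\sigma_{1,1}$ | $\sigma_{2,1}$ | $\sigma_{1,2}$ |
|---|---|---|---|---|
| 1, α<2/3 | (1,0), (2−2α,4α−2), (4α−2,2−2α), (0,1) | 0 | 0 | 0 |
| 1, α>2/3 | (1,0), (α,2−2α), (2−2α,α), (0,1) | 2 | 0 | 0 |
| 2, β>1−α | (1,1−2α+β), (1−α+β,1−β), (2−2α,α), (0,1) | 2 | 2 | 0 |
| 2, β<1−α<α | (1,1−2α+β), (2−2α,2α−1+β), (2β,1−β), (0,1) | 0 | ∗ | 0 |
| 2, α<1/2 | (1,1−2α+β), (1−2α+2β,1−β), (1−2α,1) | 0 | ∗ | 2 |
| 3 | (1,1−α), (1−2α,1) | 2 | – | 2 |
| 4 | (1,1−α), (2−α−β,β), (β−α,1) | 2 | – | 2 |
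| 5 | (1,1−α), (1−α,1) | 0 | – | – |

*(b) Let $\eta=0.4826\ldots$ solve $\eta^6(2-\eta)=(1-\eta)^6$. In Regime 4,*

$$\lim\mathrm{GAP}(\mathcal O)=\tfrac12\log\frac{2-\eta}{\eta^2}=1.3518\ldots,\qquad\liminf\mathrm{GAP}(\mathcal O')\ge\tfrac15\log216>1.55 .$$

*(c) In Regime 5, $\lim\mathrm{GAP}(\mathcal O)=\log\varphi$, and the non-causal capacity region is achievable to within $o(1)$.*

**Theorem 4.** *For regular $(\alpha,\beta)$ with $2\alpha-1<\beta<\min\{\alpha,1-\alpha\}$,*

$$3\le\liminf\sigma_{2,1}\le\limsup\sigma_{2,1}\le4-\tfrac12\log\tfrac{10}{9}<3.93 .$$

In this range $\mathcal R$ would give the value 2, while $\mathcal R^-$ loses at least 4 bits because $\bar uv\bar vw\bar w\le1/16$. So neither region is asymptotically tight there.

### A. Outer bound region

We derive (9) by adding inequalities of the following system:

$$
\begin{gathered}
K\ge-\log u,\qquad T\ge-\log v,\qquad R_p\le M,\\
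R_p+T\le L,\qquad R_p\le K+A_p,\qquad R_p+T\le K+B_p,\\
R_c+K\le L,\qquad R_c\le T+A_c,\qquad R_c+K\le T+B_c .
\end{gathered}\tag{10}
$$

Fix $\varepsilon\in(0,1)$. We write $\lesssim$ for an inequality that holds up to $O(\varepsilon)+o(1)$, uniformly over codes.

Replace the number $u$ of Theorem 1 by $(u+\varepsilon)/(1+2\varepsilon)$, and do the same for $v$ and $w$. The old value of $u+\bar u\gamma$ is at most $(1+2\varepsilon)$ times the new $u$ when $\gamma\le\varepsilon$. It is at most $(1+2\varepsilon)\gamma$ times the new $\bar u$ when $\gamma\ge1/\varepsilon$. Hence (1) and (2) give

$$g(\varepsilon I)\lesssim T+\log v,\qquad g(\gamma)\lesssim T+\log(\bar v\gamma/I)\quad(\gamma\ge I/\varepsilon),\tag{11}$$

$$f(\varepsilon C)\lesssim F+\log w,\qquad f(\gamma)\lesssim F+\log(\bar w\gamma/C)\quad(\gamma\ge C/\varepsilon),\tag{12}$$

$$f(C+\gamma)\lesssim K+\log\big(\bar u(C+\gamma)/I\big)\quad(\gamma\ge I/\varepsilon),\tag{13}$$

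$$f(\varepsilon I)\lesssim K+\log u\quad\text{if }\beta<\alpha.\tag{14}$$

The lower bounds on $K$ and $T$ survive up to $O(\varepsilon)$. The bound (4) gives $R_p+T\lesssim L$ and $R_c+K\lesssim L$, and hence $R_p\lesssim L+\log v$.

*The bounds with $A_p$, $A_c$ and $M$.* Taking $\tau=1/\varepsilon$ in (3) gives

$$R_p\lesssim f(C+\varepsilon S)+\log(v/\varepsilon),\qquad R_c\lesssim g(\varepsilon S)+\log(u/\varepsilon).\tag{15}$$

By (11), $R_c\lesssim T+A_c$. In Regimes 1–3, (13) gives $R_p\lesssim K+A_p$.

In Regime 4, (12) gives $R_p\lesssim F+\log(v\bar wS/C)$. Since $F\le\log(1+C)$, we get $R_p\lesssim M$. Also, (13) at $\gamma=I/\varepsilon$ gives

$$F\lesssim K+\log(\bar uC/I),\tag{16}$$

and so $R_p\lesssim K+A_p$.

*The bound with $B_p$.* Take $(s,t)=(I/\varepsilon^2,I/\varepsilon)$ and then $(s,t)=(\varepsilon^2I,\varepsilon I)$ in (5):

$$R_p+T\lesssim f(\varepsilon^2S/I)+\log(I/\varepsilon^2),\qquad R_p+T\lesssim f\big(S/(\varepsilon^2I)\big)+\log I.\tag{17}$$

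There are three cases, and each gives $R_p+T\lesssim K+B_p$.

- If $1-\alpha>\max\{\alpha,\beta\}$, apply (13) to the first inequality.
- If $\alpha>\max\{\beta,1-\alpha\}$, then $S/(\varepsilon^2I)\le\varepsilon I$ for large $S$. Apply (14) to the second.
- In Regime 4, $S/(\varepsilon^2I)\le\varepsilon C$ for large $S$. Apply (12) and (16) to the second.

*The bound with $B_c$.* In Regime 1 we have $SC/I=o(I)$. Taking $(s,t)=(S/(\varepsilon I),S/(\varepsilon^2I))$ in (6) gives $R_c+K\lesssim g(\varepsilon I)+\log I$.

In Regime 2 we have $I^2/S=o(C)$. Taking $(s,t)=(\varepsilon S/I,\varepsilon^2S/I)$ gives $R_c+K\lesssim g(I/\varepsilon)+\log(\varepsilon SC/I)$. In both regimes, (11) yields $R_c+K\lesssim T+B_c$.

Thus (10), and hence (9), holds up to $O(\varepsilon)+o(1)$. Letting $S\to\infty$ and then $\varepsilon\to0$ proves the converse in Theorem 2.

### B. Transmission strategy and achievable rate region

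Let

$$\kappa=1-I/S,\qquad q=\frac{\bar u}{uI},\qquad y=\frac{\bar v}{v}\le\kappa I.$$

Choose $b\ge0$, rate thresholds $0=a_0\le a_1\le a_2<a_3=\infty$, and power thresholds $1=q_0\ge q_1\ge q\ge q_2\ge q_3=0$. The PTx uses three layers. Layer $i$ has power $q_{i-1}-q_i$ and rate $[\min\{R_p,a_i\}-a_{i-1}]^+$. It is called *active* if this rate is positive.

Layer 1 is cooperative and common, and layer 3 is non-cooperative and private. Layer 2 has two modes.

- In mode N it is non-cooperative and common. We require $q_2=q$ and put $a=a_2$.
- In mode Z it is cooperative and private, and its retransmission is zero-forced at the CRx. We put $a=a_1$.

**Lemma 2.** *Suppose that every active layer $i$ satisfies*

$$R_p-a_{i-1}\le\log(Sq_{i-1}v),\qquad R_p-a_{i-1}+b\le\log\big((Sq_{i-1}+I)v\big),\tag{18}$$

*and that*

$$R_c+a\le\log(Su),\qquad R_c-b\le\log(Syu/I).\tag{19}$$

*In mode N suppose also that*

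$$a_1\le\log\frac{1+C}{1+Cq_1},\qquad R_c-b+a_2-a_1\le\log\big((Sy/I+Iq_1)u\big),\tag{20}$$

*and in mode Z that*

$$a_2-a_1\le\log\frac{1+Cq}{1+Cq_2},\qquad a_2\le\log\frac{1+C(1-q_1+q)}{1+Cq_2}.\tag{21}$$

*Then $([R_p+2\log\kappa]^+,[R_c+2\log\kappa]^+)\in\mathcal C$.*

*Proof. Encoding.* Use block Markov coding with independent Gaussian codebooks in each block. Each source sends the sum of its codewords. Let $m_\ell$ and $n_\ell$ be the messages of layers 1 and 2 in block $\ell$. Cooperative messages are fixed in block 0 and in the last block.

The layer-1 codeword is indexed by $(m_{\ell-1},m_\ell)$. In mode N, the layer-2 codeword is indexed by these and $n_\ell$. In mode Z, layer 2 consists of two codewords:

- a *repeat* codeword of power $q_1-q$, indexed by $(m_{\ell-1},n_{\ell-1})$;
- a *fresh* codeword of power $q-q_2$, indexed by $(m_{\ell-1},n_{\ell-1},m_\ell,n_\ell)$.

The layer-3 codeword is indexed by all the preceding indices and by its own message.

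The CTx splits its message into a common part of rate $\min\{R_c,b\}$ and a private part. The common codeword has power $\kappa-y/I$ and is indexed by $m_{\ell-1}$ and the common part. The private codeword has power $y/I$ and is indexed by $m_{\ell-1}$ and both parts.

In mode Z the CTx also sends $-\sqrt{I/S}\,e^{\mathrm j\theta_p}$ times the repeat codeword. This costs power at most $1-\kappa$. It cancels the repeat codeword at the CRx and leaves it a power gain of at least $\kappa^2S$ at the PRx.

*Decoding.* We use the packing lemma [20]. A class of wrong candidates is harmless if its rate is below $\log(1+P/P_0)$, where $P$ is the received power of the codewords that change and $P_0$ is the power treated as noise.

The CTx decodes forward. In mode N it decodes $m_\ell$ under the first condition in (20). In mode Z it subtracts the repeat codeword and decodes $(m_\ell,n_\ell)$ under (21).

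The PRx decodes backward, so it knows the cooperative messages with index $\ell$ when it processes block $\ell$. It treats the CTx's private codeword as noise, so $P_0=1/v$. If $i$ is the first layer with a wrong message, all codewords of layers $i,\dots,3$ change. Their received power is at least $\kappa^2Sq_{i-1}$, and their rate is at most $R_p-a_{i-1}$. If the CTx's common codeword also changes, the power increases by $\kappa I-y$ and the rate by at most $b$. This gives (18), up to the term $2\log\kappa$.

The CRx also decodes backward. It treats as noise primary codewords of total transmit power $q$, so $P_0=1+Iq=1/u$. Its wrong candidates are of three kinds.

- If $m_{\ell-1}$ or its common message is wrong, the rate is at most $R_c+a$ and $P\ge\kappa S$.
- If only its private message is wrong, the rate is $R_c-b$ and $P=Sy/I$.
- In mode N, if $n_\ell$ is wrong as well, the rate increases by at most $a_2-a_1$ and $P$ increases by $I(q_1-q)$.

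An error in $n_\ell$ alone is irrelevant to the CRx. These cases give (19) and the second condition in (20), up to $\log\kappa$. Letting the block length and then the number of blocks grow completes the proof. ∎

### C. Gap characterization

*Achievability in Theorem 2.* The substitution $u\mapsto(u+\varepsilon)/(1+2\varepsilon)$, applied also to $v$ and $w$, lowers each bound by at most $O(\varepsilon)$. We may therefore keep $(u,v,w)$ in a fixed compact subset of $(0,1)^3$ and take $S$ large.

We first show that every point of (9) extends to a solution of (10). Besides $R_p\le M$, that system asks for

$$
\begin{aligned}
T&\in[T_0,T_1]=[\max\{-\log v,\,R_c-A_c\},\ L-R_p],\\
K&\in[K_0,K_1]=[\max\{-\log u,\,R_p-A_p\},\ L-R_c],\\
K-T&\in[R_p-B_p,\ B_c-R_c].
\end{aligned}
$$

A solution exists exactly when the three intervals are nonempty, $K_1-T_0\ge R_p-B_p$, and $K_0-T_1\le B_c-R_c$. These conditions follow from (9) together with

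$$R_p+R_c\le L+B_p+\log v,\qquad R_p+R_c\le L+B_c+\log u.$$

If $B_p=(1-\alpha)L+\log\bar u$, the first right side equals $L+A_p$. In every other case the coefficient of $L$ exceeds $2-\alpha$, so the inequality follows from $R_p+R_c\le L+A_c$. In Regime 5 we choose $K=L-R_c$.

The same argument applies to $\mathcal R^-$, with the modified $M$ and $B_c$ and with $T_1=L+\log\omega-R_p$. When $\omega\ne1$, the resulting condition $R_p+R_c\le L+\log\omega+A_c$ is redundant, because $e_p+e_c<2-\alpha$.

Put $a^*=K+\log u\ge0$ and $b=T+\log v\ge0$. Then (10) gives (19) for every $a\le a^*$, as well as

$$R_p+b\le\log(Sv),\tag{22}$$

$$R_p-a^*\le A_p-\log u,\qquad R_p-a^*+b\le B_p+\log(v/u),\tag{23}$$

$$R_c-b+a^*\le B_c+\log(u/v).\tag{24}$$

Condition (18) for layer 1 follows from (22). In Regimes 1–3, the first right side in (23) is $\log(Sqv)$, and the second is $\log(Sqv)$ or $\log(Iv)$. So in these regimes layer 3 satisfies (18) whenever $a_2=a^*$ and $q_2=q$. We now check the remaining conditions.

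*1) Regime 1.* Use mode N with $a_1=0$, $q_1=1$ and $a_2=a^*$. Layer 2 is covered by (22). The right side of (24) is $\log(Iu)$, which gives (20).

*2) Regime 2, region $\mathcal R^-$.* Use mode N with

$$q_1=\frac{\bar w}{wC},\qquad a_1=\min\{a^*,\log(Cw)\},\qquad a_2=a^*.$$

The first condition in (20) holds because $1+Cq_1=1/w$. If $a_1=a_2$, layer 2 is inactive and the second condition follows from (19).

Otherwise $a_1=\log(Cw)$. The right side of (24) is $\log(SCyuw/I)$, which gives the second condition in (20). For layer 2, (18) reads

$$R_p\le\log(S\bar wv),\qquad R_p+b\le\log\big((S\bar w+ICw)v\big).$$

The first is the modified bound $M$. The second follows from $T\le T_1$, since $S\omega\le S\bar w+ICw$ for large $S$.

Finally, take $\bar w=1/\varphi$, so that $w=1/\varphi^2$. The bounds on $R_p$, $R_p+R_c$ and $2R_p+R_c$ then lie below those of $\mathcal R$ by at most $\log\varphi$, $2\log\varphi$ and $3\log\varphi$. Hence $\mathrm{GAP}(\mathcal R)\le\log\varphi+o(1)$.

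*3) Regime 3, and Regimes 4–5 with $a^*\ge\log(1/q)$.* Use mode N with $q_1=q_2=q$ and $a_1=a_2=\min\{a^*,\hat a\}$, where

$$\hat a=\log\frac{1+C}{1+Cq}<\log(1/q).$$

Layer 2 is inactive and (20) holds. If $a_2=a^*$, we are in Regime 3, and layer 3 was checked above. Otherwise $a_2=\hat a=\log(1/q)-o(1)$, because $Cq\to\infty$. Then (22) gives (18) for layer 3 after $R_p$ is lowered by $o(1)$.

*4) Regimes 4–5 with $a^*<\log(1/q)$.* In Regime 5 set $w=1$. Use mode Z with

$$a_1=a^*,\qquad q_1=2^{-a^*},\qquad q_2=\frac{\bar w}{wC},\qquad a_2=a^*+\log(Cqw).$$

Conditions (21) hold because $1+Cq_2=1/w$ and

$$1-q_1+q-q/q_1=(1-q_1)(1-q/q_1)\ge0.$$

Layer 2 is covered by (22). In Regime 4, (23) becomes $R_p-a_2\le\log(Sq_2v)$ and $R_p-a_2+b\le\log(Iv)$, which covers layer 3. In Regime 5,

$$R_p-a^*=R_p+R_c-\log(Su)\le\log(S\bar v/I)\le\log(Cq),$$

so layer 3 is inactive.

Since $\kappa\to1$, Lemma 2 completes the proof of Theorem 2. ∎

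*Proof of Theorem 3.* (a) At the midpoint of an edge of $L\mathcal D$, the constraints that do not define that edge have slack proportional to $L$. By Theorem 2, the limit of $\sigma_{\mu,\nu}$ in the normal direction is $-\log$ of the supremum of the factor in $(u,v,w)$ attached to the edge. The factors are as follows.

| Edge | Factor | Supremum |
|---|---|---|
| $d_p+d_c=2-\alpha$, $\beta<1$ | $\min\{\bar uvw^*,u\bar v\}$ | 1/4 |
| $d_p+d_c=2-\alpha$, $\beta>1$ | $u\bar v$ | 1 |
| $d_p+d_c=e_p+e_c$ | $uv$, $u\bar v$ or $\bar u\bar v$ | 1 |
| $2d_p+d_c$, Regime 1 | $\bar uv^2$ | 1 |
| $2d_p+d_c$, Regime 2, $\beta>1-\alpha$ | $\bar uv\bar v$ | 1/4 |
| $d_p+2d_c$, $e_p=\alpha$ | $u^2\bar v$ | 1 |
| $d_p+2d_c$, otherwise | $u\bar u\bar v$ or $u\bar u\bar vw$ | 1/4 |

In $\mathcal R^-$ these factors are multiplied at most by $w$, which does not change the suprema.

The only numerical entry that does not correspond to an edge is $\sigma_{1,1}$ in Regime 3. There the first row gives the converse. The point $(L-1,(1-\alpha)L-1)$ attains it, since it satisfies (9) with $u=v=1/2$.

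(b) By convexity it suffices to shift the three vertices of $L\mathcal D$ by $(-\delta,-\delta)$. Any $\delta>1$ works at $(1,1-\alpha)$, with $u=v=1/2$ and $w\to0$. It also works at $(\beta-\alpha,1)$, with $u=1/2$, $v\to0$ and $w\to1$. At the middle vertex, (9) requires

$$2^{-2\delta}\le\bar uv\bar w,\qquad2^{-2\delta}\le u\bar v,\qquad2^{-3\delta}\le u\bar u\bar vw.\tag{25}$$

Raise the first inequality to the power $\eta$ and the third to the power $1-\eta$, and multiply:

$$2^{-(3-\eta)\delta}\le\big(u^{1-\eta}\bar u\big)\big(v^\eta\bar v^{1-\eta}\big)\big(\bar w^\eta w^{1-\eta}\big).$$

The right side is largest at $u=(1-\eta)/(2-\eta)$ and $v=\bar w=\eta$. At that point the three right sides of (25) are

$$\frac{\eta^2}{2-\eta},\qquad\frac{(1-\eta)^2}{2-\eta},\qquad\frac{(1-\eta)^3}{(2-\eta)^2}.$$

By the equation for $\eta$, the first and third inequalities of (25) are equalities at $\delta=\frac12\log\frac{2-\eta}{\eta^2}$. The second holds because $\eta<1/2$. This $\delta$ is therefore both necessary and sufficient.

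For $\mathcal O'$, add two constraints of (9):

$$2R_p+3R_c\le(4-2\alpha+\beta)L+\log(u\bar u^2v\bar vw\bar w)\le(4-2\alpha+\beta)L-\log108 .$$

The middle vertex of $\mathcal O'$ has $2R_p+3R_c=(4-2\alpha+\beta)L+1+o(1)$. Hence $5\,\mathrm{GAP}(\mathcal O')\ge\log216-o(1)$.

(c) At the vertex $(1,1-\alpha)$ we need $2^{-\delta}\le v$ and $2^{-2\delta}\le u\bar v$. The infimum of such $\delta$ is $\log\varphi$. At the other vertex the infimum is 0.

The non-causal capacity region [7], [8] is the union over $\xi\in[0,1]$ of

$$R_p\le\log\Big(1+\frac{(\sqrt S+\sqrt{\bar\xi I})^2}{1+\xi I}\Big),\qquad R_c\le\log(1+\xi S).$$

Put $v=1/(1+\xi I)$. Up to $o(1)$, these bounds imply $R_p\le L+\log v$, $R_c\le L$ and $R_p+R_c\le(2-\alpha)L+\log(\bar v+I/S)$. Replace $v$ by $(v+\varepsilon)/(1+2\varepsilon)$ and take $u=1-\varepsilon$. The point then satisfies (9) up to $O(\varepsilon)+o(1)$, and Theorem 2 applies. ∎

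### D. Discussion

In the converse, $u$, $v$ and $w$ are normalized slopes of entropy power at the CRx, the PRx and the CTx. In the scheme they are the reciprocals of the noise levels at the same nodes, where undecoded codewords count as noise. Loud private signals help their own receiver and hurt the others. The products $u\bar u$, $v\bar v$ and $w\bar w$ measure this conflict, which the bounds of [1] do not capture.

In Regimes 3 and 4, causal and non-causal cognition have the same sum generalized degrees of freedom, $2-\alpha$. Theorem 3 shows that causality nevertheless costs exactly 2 bits of sum rate in the limit. This cost disappears when $\beta>1$.

## V. Conclusions

For the symmetric GCCIC in weak interference, with independent noises and regular exponents, we determined the capacity region to within $o(1)$ outside the wedge $2\alpha-1<\beta<\alpha$. No coding scheme can reduce the uniform gap below 1.35 bits for the single-letter outer bound of [1], or below 1.55 bits for its closed form.

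Inside the wedge we found the asymptotic maxima of $R_p+R_c$ and $R_p+2R_c$, and of $2R_p+R_c$ when $\beta>1-\alpha$. We did not obtain a vanishing gap for the whole region there. The transition lines are not treated.

## Appendix A: Proof of the lower bound in Theorem 4

We use Courtade's inequality [15], also stated in [14, Thm. 3]. Let $\tilde X$ have a density and finite second moment, let $G=\tilde X+\sqrt\nu Z$, and let $\tilde X-G-V$ be a Markov chain. Then

$$2^{\mathsf h(G)}\ge2^{\mathsf h(\tilde X)-\mathsf i(G;V|\tilde X)}+\nu\,2^{\mathsf i(\tilde X;V)}.\tag{26}$$

Keep the notation of (8), with $s=\varepsilon S/I$, $t=\varepsilon^2S/I$ and $V=(V_1,V_2)$. Put

$$r=\mathsf i(Y_f;V_1|W_p),\qquad H=f(t)-\log t\le o(1).$$

By Lemma 1, $f(\gamma')\le f(\gamma)+\log(\gamma'/\gamma)$ whenever $\gamma'\ge\gamma$. So (17) and (15) give

$$R_p+T\lesssim L+H,\qquad R_p\lesssim f(C+I)+\log(vS/I).\tag{27}$$

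We claim that

$$R_c+f(C+I)\lesssim T+\log(\bar vS/I)+\min\{\Phi,\ \log C-r\}.\tag{28}$$

The bound with $\Phi$ follows from (8), (11), and (2) at $\gamma=1$. For the other bound,

$$R_c\le\mathsf i(W_c;Y_c|Y_f)=\mathsf h(Y_c|Y_f)-f(C+I)+F,$$

and the splitting used in (8) gives

$$\mathsf h(Y_c|Y_f)\le\log(s+t)+\mathsf i(X_c;V_1|Y_f)+\mathsf i(X_p;V_2|Y_f).$$

The last term is $f(C+I/t)-f(C)=o(1)$. Given $Y_f$, the pair $(X_c,V_1)$ is independent of $W_p$, so the middle term equals $g(S/s)-r$. Now (11) and $F\le\log(1+C)$ give (28).

Adding the three inequalities in (27) and (28) yields

$$2R_p+R_c\lesssim(3-2\alpha+\beta)L+\log(v\bar v)+\min\{\Phi-\log C,\ H-r\}.\tag{29}$$

Let $C'=C+I/t=C(1+o(1))$. Let $G$ be the sufficient statistic of $(Y_f,V_2)$ for $X_p$, normalized to equal $\sqrt{C'}X_p$ plus unit noise. Split this noise into independent parts of variances $\zeta=C'/t=o(1)$ and $1-\zeta$. Let $\tilde X$ be $\sqrt{C'}X_p$ plus the first part.

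Then $W_p-\tilde X-G-V$ is a Markov chain and $\mathsf h(\tilde X)=H+\log C'$. Moreover, $\mathsf i(\tilde X;V)\ge\Phi$ and

$$\mathsf i(G;V|\tilde X)\le\mathsf i(G;V_2|W_p)+\mathsf i(Y_f;V_1|V_2,W_p)=\log(C'/C)+r.$$

Since $2^{\mathsf h(G)}\le1+C'$, (26) gives $2^{H-r}+2^\Phi/C\le1+o(1)$. The minimum in (29) is therefore at most $-1+o(1)$. Together with $v\bar v\le1/4$, this proves $\liminf\sigma_{2,1}\ge3$. ∎

## Appendix B: A scheme for the upper bound in Theorem 4

The scheme combines partial decoding with hybrid coding [18] and two-symbol linear relaying [19].

Group the channel uses into consecutive pairs, and write vectors in the basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$. Rates below are per pair. In this basis the strictly causal map $(x_1,x_2)\mapsto(0,-\tfrac25x_1)$ has the matrix

$$\Psi=\frac15\begin{pmatrix}-1&-1\\1&1\end{pmatrix}.$$

Fix $z>0$. All codebooks are Gaussian and independent across blocks.

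*PTx.* In block $\ell$ it sends $X_0(m_\ell)+P_\ell/\sqrt C$. The codeword $P_\ell$ has covariance $\mathrm{diag}(1,z)$ and is indexed by the whole message of the block. The codeword $X_0$ takes the remaining power in each coordinate. The part $m_\ell$ has rate just below

$$R_0=\log\frac{(1+C)^2}{2(1+z)}.$$

*CTx.* At this rate it can decode $m_\ell$, and it then forms $G_\ell=P_\ell+Z_f$. Define a test channel by

$$U=\big(N_1,\ (G^{(2)}+N_2)/\sqrt2\big),$$

where $G^{(2)}$ is the second coordinate of $G$ and $N_1,N_2$ are independent unit noises. Its mutual information is $\log(2+z)$.

Each cognitive message has a bin of $U$-codewords of rate just above $\log(2+z)$. In block $\ell$ the CTx picks the first codeword $U_\ell$ in its bin that is jointly typical with $G_{\ell-1}$. It sends

$$Q(m_{\ell-1})+U_\ell/\sqrt I+\sqrt{I/(SC)}\,e^{\mathrm j\theta_p}\Psi Y_f,$$

where $Q$ has power $1/2$ and $Y_f$ belongs to the current pair. The power constraint holds for large $S$.

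*PRx.* It decodes forward. Knowing the previous primary message, it subtracts $Q$ and the linear estimate of $U_\ell$ from $P_{\ell-1}$. The remainder of $U_\ell$ has empirical covariance close to the identity and is independent of the current primary codebook.

The filter changes the channel matrix of $X_p$ by a relative amount $O(I/S)$. It also adds noise of power $O(I^2/(SC))=o(1)$. The noise level is thus $2+o(1)$, and decoding succeeds if

$$2R_p\le2\log\frac S2-o(1),\qquad2R_p-R_0\le\log\frac{zS^2}{4C^2}-o(1).$$

So $2R_p=2L-3+\log\frac z{1+z}-o(1)$ is achievable.

*CRx.* It first decodes every $Q$, treating all else as noise. This is possible because the signal-to-noise ratio has order $\min\{I,S/I\}$, which grows faster than $C$. After removing $Q$ and $X_0$ it holds

$$\sqrt{S/I}\,U_\ell+\sqrt{I/C}\,e^{\mathrm j\theta_p}(P_\ell+\Psi G_\ell)+Z_c.$$

It now decodes backward. Knowing $U_{\ell+1}$, it subtracts the linear estimate of $P_\ell+\Psi G_\ell$ from $U_{\ell+1}$.

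Write $P=\Lambda G+E$, where $\Lambda=\mathrm{diag}(\frac12,\frac z{1+z})$. The vector $E$ has covariance $\Lambda$ and is independent of $(G,U)$. The estimation error therefore has covariance

$$\Sigma_z=(\Lambda+\Psi)\,\mathrm{diag}\Big(2,\frac{1+z}{2+z}\Big)(\Lambda+\Psi)^{\mathsf T}+\Lambda\ \xrightarrow[z\to\infty]{}\ \frac1{25}\begin{pmatrix}18&-3\\-3&63\end{pmatrix},$$

and the limit has determinant $9/5$.

This error is independent of the $U$-codebook of block $\ell$. The selection of $U_\ell$ conditions each other codeword only on an event of probability tending to one, so the packing bound still applies. Hence $U_\ell$ is decodable if

$$2R_c+\log(2+z)\le2\log\frac{SC}{I^2}+\log\frac{2+z}2-\log\det\Sigma_z-o(1).$$

A known dummy primary block starts the scheme. A number of extra blocks, independent of the frame length, delivers the last $m_\ell$ and $U_\ell$ to the CRx. Neither affects the rates.

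Letting $S\to\infty$ and then $z\to\infty$ gives

$$\limsup\sigma_{2,1}\le3+\tfrac12+\tfrac12\log\tfrac95=4-\tfrac12\log\tfrac{10}9 .\qquad∎$$
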